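\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\K}{\textsf{K}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\RMLE}{\ensuremath{\mathrm{RML}^{\exists_r}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Single-Agent Existential\\
Refinement Modal Logic is in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement Modal Logic (RML) extends the modal logic \K\ with quantifiers that
range over the refinements of a model. Achilleos and Lampis showed that
satisfiability for the existential fragment of single-agent RML is
\PSPACE-complete, using a tableau system that builds many models at once. We
give a short, self-contained proof of their upper bound. A known equivalence
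pushes a refinement quantifier below one layer of modalities. We show that,
although this duplicates subformulas, the formula required of any single
successor state remains strictly shorter than the original one. The usual
recursive algorithm for \K\ therefore applies. The same lemmas also yield the
\PSPACE\ upper bound for model checking in this fragment.
\end{abstract}

\section{Introduction}

This paper revisits the satisfiability problem for \RMLE, the fragment of
single-agent Refinement Modal Logic in which negation is applied only to
variables and all refinement quantifiers are existential. Achilleos and Lampis
\cite{AL} proved that the problem is in \PSPACE, which matches Ladner's lower
bound for \K\ \cite{Ladner}. We give a simpler proof of their theorem. As in
\cite{AL}, quantifiers and modalities may be nested arbitrarily and formulas
are interpreted over all Kripke models.

Refinement quantifiers were introduced and studied in \cite{DF,DFP,BDFHP} as a
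way to reason about the effect of an unspecified informative event. A
refinement of a model is obtained, informally, by duplicating states and then
discarding transitions, and $\exists_r\phi$ asserts that $\phi$ can be made true
in this way. Reduction axioms translate every RML formula into \K\
\cite{DFP,BDFHP}, but for the full logic this translation has non-elementary
cost. Bozzelli, van Ditmarsch and Pinchinat \cite{BDP} determined the complexity
of the full logic by other means. For \RMLE\ they obtained a \NEXP\ upper bound
and left the exact complexity open.

The solution in \cite{AL}, which is the only earlier proof we know of, rests on
a tableau whose formulas carry two prefixes, one naming a model and the other a
state. Its correctness proof maintains a family of models linked by refinement
mappings. The tableau is then explored by a non-deterministic procedure with two
kinds of recursive call, which generates fresh prefixes and passes literals back
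to its callers. Savitch's theorem completes the argument.

Our proof works with ordinary formulas and treats one quantifier at a time. Its
idea can be read off the equivalence
\begin{equation}\label{eq:idea}
\exists_r(\Box\beta\land\Diamond\alpha_1\land\dots\land\Diamond\alpha_k)
\ \equiv\
\Diamond\exists_r(\alpha_1\land\beta)\land\dots\land
\Diamond\exists_r(\alpha_k\land\beta).
\end{equation}
The right side contains $k$ copies of $\beta$, so repeated use of
\eqref{eq:idea} looks expensive. But the copies lie under different diamonds,
and a depth-first search enters only one diamond at a time. The quantity to
control is thus the total size of the boxes plus the size of the \emph{largest}
diamond. This quantity never exceeds the size of the formula we started from. As
a result, the algorithm has one argument, a formula, and that formula gets
shorter at every recursive call.

Two ingredients are borrowed. The depth-first search is Ladner's \cite{Ladner},
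and it also underlies the algorithm of \cite{AL}. Equivalence \eqref{eq:idea} is
a variant of the reduction axiom for the cover modality in \cite{DFP,BDFHP}; see
also axioms RQ1--RQ4 of \cite{DFGK}. We prove it by the usual gluing argument.
What we add is the size bound that allows the two to be combined. We do not
revisit the application to a fixed number of quantifier alternations that is
sketched in \cite{AL}.

Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:exp} shows how to
expand the outermost layer of a formula and proves the size bound. The
satisfiability algorithm is given in Section~\ref{sec:alg}, and
Section~\ref{sec:model} treats model checking.

\section{Preliminaries}\label{sec:defs}

A \emph{model} $\M=(W,R,V)$ consists of a set of states $W$, a transition
relation $R\subseteq W\times W$, and a set $V(s)$ of propositional variables for
each state $s$. A \emph{refinement mapping} from $\M$ to $\M'=(W',R',V')$ is a
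relation $Z\subseteq W\times W'$ such that every $(s,s')\in Z$ satisfies:
\begin{itemize}
\item \emph{(atoms)} $V(s)=V'(s')$;
\item \emph{(back)} if $s'R't'$, then $sRt$ and $(t,t')\in Z$ for some $t\in W$.
\end{itemize}
We call $(\M',s')$ a \emph{refinement} of $(\M,s)$ if some refinement mapping
from $\M$ to $\M'$ contains $(s,s')$.

The formulas of \RMLE\ are given by
\[
\phi::=p\mid\neg p\mid\phi\land\phi\mid\phi\lor\phi\mid
\Diamond\phi\mid\Box\phi\mid\exists_r\phi .
\]
We have $\M,s\models\exists_r\psi$ if some refinement of $(\M,s)$ satisfies
$\psi$. The other connectives are interpreted as in \K. A set of formulas is
read as their conjunction, so the empty set is true everywhere. The formulas $p$
and $\neg p$ are \emph{literals}, and together they form a \emph{clash}. A
formula $\Diamond\alpha$ is a \emph{diamond} and a formula $\Box\beta$ is a
\emph{box}. The \emph{size} $|\phi|$ is the number of nodes in the syntax tree
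of $\phi$, where a literal counts as one node.

As in \K, truth is \emph{local}: if $\N$ is the restriction of $\M$ to a set of
states closed under successors, and $t$ is one of these states, then $(\N,t)$
and $(\M,t)$ satisfy the same formulas. Indeed, the identity on the states of
$\N$ is a refinement mapping in both directions. Since refinement mappings
compose, $(\N,t)$ and $(\M,t)$ have the same refinements, which supplies the
$\exists_r$ step in the usual induction on formulas.

\section{Expansions}\label{sec:exp}

We will write each formula as a disjunction of \emph{basic sets}, by which we
mean finite sets of literals, boxes and diamonds. The formulas under the
modalities are arbitrary and may contain quantifiers.

Let $C$ be a basic set whose boxes, in some fixed order, are
$\Box\beta_1,\dots,\Box\beta_m$, where $m\ge0$. For $\Diamond\alpha\in C$ put
\[
\alpha_C=\alpha\land\beta_1\land\dots\land\beta_m .
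\]
This is what $C$ requires of a successor that witnesses $\Diamond\alpha$. Define
a new basic set
\[
C^\exists=\{\,l\in C\mid l\text{ is a literal}\,\}\ \cup\
\{\,\Diamond\exists_r\alpha_C\mid\Diamond\alpha\in C\,\}.
\]
The first lemma contains both Ladner's recursion and equivalence
\eqref{eq:idea}. A single construction proves the two.

\begin{lemma}\label{lem:step}
Let $C$ be a basic set.
\begin{enumerate}
\item[(a)] $C$ is satisfiable if and only if it contains no clash and $\alpha_C$
is satisfiable for every $\Diamond\alpha\in C$.
\item[(b)] Some refinement of $(\M,s)$ satisfies $C$ if and only if
$\M,s\models C^\exists$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Left to right.} Suppose that $\M',s'\models C$. Then $C$ contains no
clash, and for each $\Diamond\alpha\in C$ some successor $t'$ of $s'$ satisfies
$\alpha_C$. This gives (a). For (b), suppose in addition that $(\M',s')$ is a
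refinement of $(\M,s)$. By (atoms), the literals of $C$ hold at $s$. By (back),
each such $(\M',t')$ is a refinement of $(\M,t)$ for some successor $t$ of $s$,
so $\M,s\models\Diamond\exists_r\alpha_C$.

\emph{Right to left.} Suppose we have a valuation $X$ that satisfies the
literals of $C$ and, for each $\Diamond\alpha\in C$, a model $\N_\alpha$ with a
state $u_\alpha$ that satisfies $\alpha_C$. Form $\N$ from the disjoint union of
the $\N_\alpha$ by adding a state $u$ with valuation $X$ whose successors are
exactly the $u_\alpha$. By locality, each $u_\alpha$ still satisfies $\alpha_C$.
So every diamond of $C$ has a witness among the successors of $u$, and all these
successors satisfy $\beta_1,\dots,\beta_m$. Hence $\N,u\models C$.

For (a), apply this with $X=\{p\mid p\in C\}$. For (b), assume
$\M,s\models C^\exists$ and take $X=V(s)$. For each $\Diamond\alpha\in C$ we can
choose $(\N_\alpha,u_\alpha)$ to be a refinement of $(\M,t_\alpha)$ for some
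successor $t_\alpha$ of $s$, say through the mapping $Z_\alpha$. Then
$\{(s,u)\}\cup\bigcup_\alpha Z_\alpha$ is a refinement mapping from $\M$ to
$\N$. The pair $(s,u)$ satisfies (atoms) by the choice of $X$, and (back)
because $u_\alpha$ is matched by $t_\alpha$. The other pairs still satisfy both
conditions, because the states of $\N_\alpha$ have kept their valuations and
successors.
\end{proof}

The family $E(\phi)$ of \emph{expansions} of $\phi$ is the following family of
basic sets:
\begin{align*}
E(\phi)&=\{\{\phi\}\}\qquad\text{if $\phi$ is a literal, a box or a diamond},\\
E(\psi\lor\chi)&=E(\psi)\cup E(\chi),\\
E(\psi\land\chi)&=\{\,C\cup D\mid C\in E(\psi),\ D\in E(\chi)\,\},\\
E(\exists_r\psi)&=\{\,C^\exists\mid C\in E(\psi)\,\}.
\end{align*}
The first three clauses compute an ordinary disjunctive normal form. To
illustrate the fourth, the only expansion of
$\Box p\land\exists_r(\Box q\land\Diamond p\land\Diamond\neg p)$ is
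$\{\Box p,\ \Diamond\exists_r(p\land q),\ \Diamond\exists_r(\neg p\land q)\}$.

\begin{lemma}\label{lem:equiv}
$\M,s\models\phi$ if and only if $\M,s\models C$ for some $C\in E(\phi)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. The first three clauses are immediate. By the
induction hypothesis, $\M,s\models\exists_r\psi$ if and only if some refinement
of $(\M,s)$ satisfies some $C\in E(\psi)$. By Lemma~\ref{lem:step}(b), this
holds if and only if $\M,s\models C^\exists$ for some $C\in E(\psi)$.
\end{proof}

We come to the size bound.

\begin{lemma}\label{lem:size}
If $C\in E(\phi)$, then $|\alpha_C|<|\phi|$ for every $\Diamond\alpha\in C$.
Moreover, $C$ has at most $|\phi|$ members, each of size at most $|\phi|$.
\end{lemma}

\begin{proof}
Define the weight of a basic set $C$ by
\[
w(C)=\sum_{\Box\beta\in C}|\Box\beta|\ +\
\max_{\Diamond\alpha\in C}|\Diamond\alpha| ,
\]
where an empty maximum is $0$. In forming $\alpha_C$, the leading $\Box$ of each
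box is traded for a $\land$, and the leading $\Diamond$ of $\Diamond\alpha$ is
dropped. Thus
\begin{equation}\label{eq:weight}
|\alpha_C|\le w(C)-1\qquad\text{for every }\Diamond\alpha\in C.
\end{equation}
The set $C^\exists$ has no boxes and its diamonds have sizes $|\alpha_C|+2$, so
$w(C^\exists)\le w(C)+1$. Also $w(C\cup D)\le w(C)+w(D)$, and
$w(\{\phi\})\le|\phi|$ when $\phi$ is a literal, a box or a diamond. By
induction on $\phi$, these three inequalities give $w(C)\le|\phi|$ for all
$C\in E(\phi)$. This bounds the size of the members of $C$, and together with
\eqref{eq:weight} it proves the first claim. The bound on the number of members
follows by the same induction, since $C^\exists$ has no more members than $C$.
\end{proof}

\section{A Satisfiability Algorithm}\label{sec:alg}

The algorithm is the following deterministic recursion.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
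$\textsc{Sat}(\phi)$: go through the sets $C\in E(\phi)$ one at a time. Accept
if some $C$ contains no clash and $\textsc{Sat}(\alpha_C)$ accepts for every
$\Diamond\alpha\in C$. Otherwise reject.
\end{minipage}}
\end{center}

\begin{theorem}[Achilleos and Lampis \cite{AL}]\label{thm:sat}
Satisfiability of single-agent \RMLE\ formulas can be decided in polynomial
space.
\end{theorem}

\begin{proof}
Let the input have size $n$. By Lemma~\ref{lem:size}, each recursive call is
made on a strictly smaller formula, so the recursion has depth at most $n$. By
Lemmas~\ref{lem:equiv} and~\ref{lem:step}(a) and induction on size,
$\textsc{Sat}(\phi)$ accepts exactly when $\phi$ is satisfiable.

It remains to bound the space used by one call. Its argument $\phi$ has size at
most $n$ and contains only variables of the input. Choosing one side of each
occurrence of $\lor$ in $\phi$ determines an expansion, and every expansion
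arises in this way. So we can run through $E(\phi)$ with an $n$-bit counter,
computing the current set bottom-up from the definition. This computation
produces at most $n$ sets. Each is an expansion of a subformula of $\phi$, and
so has total size at most $n^2$ by Lemma~\ref{lem:size}. Reusing space from one
expansion to the next, and from one diamond to the next, each of the at most $n$
active calls needs only polynomial space.
\end{proof}

Since \RMLE\ contains all formulas of \K\ in negation normal form, and
satisfiability for \K\ is \PSPACE-hard \cite{Ladner}, the problem is
\PSPACE-complete.

\section{Model Checking}\label{sec:model}

In \cite{AL} the upper bound for model checking is obtained from a modified
tableau system. Lemma~\ref{lem:equiv} holds at every state of every model, so
our expansions can be used unchanged.

\begin{theorem}[Achilleos and Lampis \cite{AL}]
Given a finite model $\M$, a state $s$ and a single-agent \RMLE\ formula $\phi$,
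one can decide in polynomial space whether $\M,s\models\phi$.
\end{theorem}

\begin{proof}
Run through $E(\phi)$ as before. For each set $C$, test whether its literals
hold at $s$, whether for each $\Diamond\alpha\in C$ some successor of $s$
satisfies $\alpha$, and whether for each $\Box\beta\in C$ every successor of $s$
satisfies $\beta$. The last two tests are made recursively. Accept if some $C$
passes all three. This is correct by Lemma~\ref{lem:equiv}. By
Lemma~\ref{lem:size}, the formulas $\alpha$ and $\beta$ are smaller than $\phi$,
so the recursion has depth at most $|\phi|$. Each call stores the same data as
in the proof of Theorem~\ref{thm:sat}, together with two states of $\M$.
\end{proof}

A matching lower bound, which holds already for formulas with one quantifier, is
proved in \cite{AL}.

\end{document}
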